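# Determining infinite-horizon input-output properties from finite horizons: An order-based approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many data-driven methods verify an integral quadratic constraint (IQC) only over a finite horizon $L$. We show that for discrete-time linear time-invariant systems, such a certificate implies an exact infinite-horizon inequality. If plant and filter together have order at most $n$ and $L\ge4n$, the frequency-domain inequality of the IQC holds on an entire circle, whose system-dependent radius $R>1$ satisfies $\ln R=O(n/L)$. No stability, strictness or condition on the multiplier is needed. For concave IQCs, such as gain, passivity and conic relations, and without poles outside the closed unit disc, the time-domain IQC holds over all horizons with an explicit exponential weight of the same order. If the poles have modulus at most $\rho<1$ and $L$ exceeds a constant multiple of $\tau=n(1+\rho)/(1-\rho)$, this improves to $\ln R=O(\tau/L^2)$, and a reweighted test on one noise-free, persistently exciting trajectory certifies the unweighted IQC. Both orders are optimal. For static concave supply rates, the first bound extends, up to a logarithm of $n$, to arbitrarily switched systems with joint spectral radius at most one.

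## 1 Introduction

Gain, passivity and, more generally, IQCs allow feedback theorems to be applied without a model of the plant. This has motivated methods that determine such properties from iterative experiments [1,2] or from one recorded trajectory [3,4]. Koch, Berberich, Köhler and Allgöwer [5] reduce the verification of a general IQC to one data-dependent semidefiniteness condition, and they optimize over multipliers. All these methods examine a finite horizon $L$, whereas feedback theorems need the infinite horizon.

The known links between the two horizons are approximate. For stable single-input single-output (SISO) systems, the finite-horizon gain approaches the $H_\infty$-norm at the rate $1/L^2$ [6]. Tu, Boczar and Recht [7] make the remainder explicit, but their bound contains the norm of the unknown system on a smaller circle. In [5, Sec. 5], this result is transferred to scalar IQCs under a small-gain condition. For multiple-input multiple-output (MIMO) systems, a $1/L$ bound is derived there from [8] for certain square finite impulse response models. General MIMO systems and tall filters are left open.

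Another line of work reaches the infinite horizon by searching for a storage function [9–11]. For noise-free data and the supply rates considered in [10,11], this requires data that identify the system. These results do not address what a given finite-horizon certificate implies.

We answer that question in terms of an upper bound $n$ on the order of plant and filter, which the test in [5] already uses. We keep the multiplier unchanged and introduce an exponential weight $R^{-2k}$, as in the analysis of convergence rates [12,13]. The resulting implications have no remainder term. Our main result holds for every linear time-invariant (LTI) system and every multiplier: an IQC over a horizon $L\ge4n$ implies the frequency-domain inequality on some circle of radius $1<R\le e^{20n/L}$. For concave IQCs with a bound on the poles, the weight can be prescribed and the conclusion holds in the time domain. The weights do not depend on the numbers of inputs and outputs, on residues, or on controllability margins. To our knowledge, these are the first exact implications of this kind.

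The proofs use several classical tools: lifting [14], the required supply [15], a minimum-modulus estimate of Cartan type, and Fejér's extremal polynomial [16]. The damping argument resembles that of Bohr's theorem on power series [17]. For switched systems we adapt an argument of Bochi [18].

## 2 Problem Formulation

### 2.1 Notation

We write $H_L(w)$ for the Hankel matrix of a sequence $w$ with $L$ block rows, and $T_L(G)$ for the lower triangular block Toeplitz matrix of the first $L$ impulse response coefficients of $G$. We set $\gamma_L(G)=\|T_L(G)\|$ and, for stable $G$, $\gamma_\infty(G)=\|G\|_\infty$. The order of a system is its McMillan degree. A trajectory is *from rest* if its initial state is zero. Real quadratic forms are extended to Hermitian forms on complex vectors, which preserves nonnegativity.

### 2.2 Setup

Let $G$ be a real, causal, finite-dimensional LTI system with $m$ inputs. Consider a multiplier $\Psi^\sim M\Psi$ with $M=M^\top$ and a real, causal, finite-dimensional filter $\Psi$. The filter output is $r=\Phi u$, where
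$$\Phi=\Psi\begin{pmatrix}I\\G\end{pmatrix}.$$
Throughout, $n\ge1$ is an upper bound on the order of $\Phi$, for example the order of $\Psi$ plus a bound on that of $G$. A minimal realization $(A,B,C,D)$ of $\Phi$ defines the supply
$$s(x,u)=(Cx+Du)^*M(Cx+Du).$$

**Definition 1.** Let $R>0$. The system satisfies the *$L$-IQC with weight $R$* if
$$\sum_{k=0}^hR^{-2k}r_k^\top Mr_k\ge0\tag{1}$$
for all $h<L$ and all trajectories from rest. It satisfies the *IQC with weight $R$* if this holds for all $h\ge0$. We omit the weight when $R=1$. The *frequency-domain inequality* (FDI) at a point $z$ that is not a pole of $\Phi$ is
$$\Phi(z)^*M\Phi(z)\succeq0 .$$
The FDI holds on a set if it holds at all points of the set other than poles.

For $R=1$, the two time-domain notions are those of [5]. Since inputs can be delayed, it suffices to check $h=L-1$ for an $L$-IQC.

### 2.3 Scaling and Lifting

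We will use three elementary facts. First, $\Phi(z)$ satisfies (1) with weight $R$ if and only if $\Phi(Rz)$ satisfies it with weight one.

Second, suppose a sequence $s_k$ has nonnegative partial sums $S_k$, and $b_0\ge\dots\ge b_h\ge0$. Then
$$\sum_{k=0}^hb_ks_k=b_hS_h+\sum_{k<h}(b_k-b_{k+1})S_k\ge b_hS_h.\tag{2}$$
Hence an IQC with weight $R$ implies the IQC with every larger weight.

Third, grouping $d$ time steps into one gives the *lifted* system. It has the same state space and the state matrix $A^d$, and its supply is the sum of $d$ consecutive supplies. Lifting preserves reachability, and an $L$-IQC implies the lifted $q$-IQC whenever $qd\le L$.

Call $(x,u)$ a *$z$-pair* if $Ax+Bu=zx$. The FDI at $z$ says that $s\ge0$ on all $z$-pairs. A $z$-pair gives the lifted $z^d$-pair $\big(x,(u,zu,\dots,z^{d-1}u)\big)$, whose supply is $s(x,u)\sum_{j<d}|z|^{2j}$. Therefore, nonnegativity of the lifted supply on $z^d$-pairs implies the FDI at $z$.

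In the following sections we

- treat arbitrary LTI systems and multipliers (Sec. 3),
- obtain prescribed weights for concave IQCs (Sec. 4),
- derive data-based tests and gain bounds (Sec. 5),
- show that the weights have optimal order (Sec. 6),
- and consider switched systems (Sec. 7).

## 3 Guarantees for Arbitrary Systems and Multipliers

We start with a lemma that will be applied to the lifted system. Averaging finite-horizon value functions gives a storage function up to an exponentially small defect. The main step is to show that, for most $w$, the supply of a $w$-pair absorbs this defect.

**Lemma 2.** *Let $(A,B)$ be reachable with state dimension $n\ge1$, let $s$ be any Hermitian form, and let $q\ge2n$. Suppose that $\sum_{k=0}^hs(x_k,u_k)\ge0$ for all $h<q$ and all trajectories from rest. Then there are $a_1,\dots,a_n\in\mathbb C$ such that $s\ge0$ on all $w$-pairs whenever*
$$|w|\ge3\quad\text{and}\quad\prod_{i=1}^n(1+|a_i|)\le\Gamma\prod_{i=1}^n|1-wa_i|,\qquad\Gamma:=8^{q/2-n}.\tag{3}$$

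**Proof.** We repeatedly use the following fact. Minimizing a positive semidefinite Hermitian form over the fibres of a surjective linear map gives a positive semidefinite Hermitian form, and a minimizer can be chosen linearly.

*Step 1: an approximate storage function.* For $n\le k\le q$, let $P_k(\xi)$ be the least total supply of a $k$-step trajectory from rest to $\xi$. These forms are positive semidefinite and satisfy
$$P_k(Ax+Bu)\le P_{k-1}(x)+s(x,u),\qquad n<k\le q.$$
Let $V=\sum_{k=n+1}^qc_kP_k$, where the $c_k$ are proportional to $8^k$ and sum to one. Then $c_{n+1}\le\varepsilon:=8^{n+1-q}\le1$. Summing the inequalities and using $c_{k+1}=8c_k$ gives
$$V(Ax+Bu)\le8V(x)+s'(x,u),\qquad s'(x,u):=s(x,u)+\varepsilon P_n(x).\tag{4}$$

*Step 2: the required supply for $s'$.* For $k\ge n$, let $Q_k(\xi)$ be the minimum of
$$\sum_{j=0}^{k-1}8^{k-1-j}s'(x_j,u_j)$$
over trajectories from rest with $x_k=\xi$. By (4), this sum is at least $V(\xi)\ge0$. Prepending a zero input shows that $Q_{k+1}\le Q_k$. Thus $Q_k$ decreases to a positive semidefinite form $Q$. Taking the infimum over $k$ in the dynamic programming recursion yields
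$$Q(\xi)=\inf\{8Q(x)+s'(x,u):Ax+Bu=\xi\}.$$
Consequently, the form
$$E(x,u):=s'(x,u)+8Q(x)-Q(Ax+Bu)\tag{5}$$
is positive semidefinite and has minimum zero on every fibre. Hence there are matrices $J,J'$ with
$$AJ+BJ'=I,\qquad E(J\xi,J'\xi)=0\quad\text{for all }\xi.$$
By semidefiniteness, adding $(J\xi,J'\xi)$ to the argument of $E$ does not change its value. We take $a_1,\dots,a_n$ to be the eigenvalues of $J$.

For any $n$-step trajectory from rest, (2), $s\le s'$ and (5) give
$$P_n(x_n)\le\sum_{j<n}s(x_j,u_j)\le\sum_{j<n}8^{n-1-j}s'(x_j,u_j)=Q(x_n)+\sum_{j<n}8^{n-1-j}E(x_j,u_j).\tag{6}$$

*Step 3: steering from rest to a $w$-pair.* Let $w$ satisfy (3), let $(x,u)$ be a $w$-pair, and put
$$\eta=(x,u)-w(Jx,J'x).$$
Then $\begin{pmatrix}A&B\end{pmatrix}\eta=0$ and $E(\eta)=E(x,u)$, and the state component of $\eta$ is $(I-wJ)x$. Define
$$p(\lambda)=\prod_{i=1}^n\frac{\lambda-a_i}{1-wa_i},\qquad t(\lambda)=\frac{p(\lambda)-\lambda^n}{1-w\lambda}=\sum_{j=0}^{n-1}t_j\lambda^j.$$
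Here $t$ is a polynomial because $p(1/w)=w^{-n}$. On the unit circle, (3) gives $|t|\le(\Gamma+1)/2\le\Gamma$. Therefore $\sum_j|t_j|^2\le\Gamma^2$.

Starting from $x_n=x$, define backwards
$$(x_j,u_j)=(Jx_{j+1},J'x_{j+1})+t_j\eta,\qquad j=n-1,\dots,0.$$
This is a trajectory, since $Ax_j+Bu_j=x_{j+1}$. It is from rest, since by the Cayley–Hamilton theorem
$$x_0=\big(J^n+t(J)(I-wJ)\big)x=p(J)x=0.$$
Moreover, $E(x_j,u_j)=|t_j|^2E(x,u)$. So (6) yields
$$P_n(x)\le Q(x)+8^{n-1}\Gamma^2E(x,u)=Q(x)+\varepsilon^{-1}E(x,u).$$

*Step 4: absorbing the defect.* By (4), (5) and the last inequality,
$$s(x,u)=(|w|^2-8)Q(x)+E(x,u)-\varepsilon P_n(x)\ge(|w|^2-8-\varepsilon)Q(x)\ge0.\qquad\square$$

Lifting now gives the main result.

**Theorem 3.** *Let $G$, $\Psi$ and $M$ be arbitrary, with $\Phi$ of order at most $n$, and suppose that the $L$-IQC holds.*

**(i)** *If $L\ge4n$ and $d=\lfloor L/(4n)\rfloor$, then the FDI holds on the whole circle $|z|=R$ for some $R$ with*
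$$3^{1/d}\le R\le11^{1/d}\le e^{20n/L}.$$

**(ii)** *Let $q$ be an integer with $2n\le q\le L$, and set $d=\lfloor L/q\rfloor$ and $\delta=8^{1-q/(2n)}$. There are at most $n$ discs of the form $\{w:|w-b|<\delta(1+|b|)\}$ such that the FDI holds wherever $|z|\ge3^{1/d}$ and $z^d$ lies in none of these discs.*

**Proof.** Let $n'\le n$ be the order of $\Phi$. If $n'=0$, then $\Phi$ is constant and the FDI holds everywhere. Otherwise, apply Lemma 2 to the system lifted by $d$, with $q=4n$ in part (i). Since $8^{q/2-n'}\ge\delta^{-n'}$, the FDI holds at $z$ whenever $w=z^d$ satisfies $|w|\ge3$ and
$$\prod_{i=1}^{n'}\frac{|1-wa_i|}{1+|a_i|}\ge\delta^{n'}.\tag{7}$$
A factor in (7) equals one if $a_i=0$. Otherwise it equals $|w-b_i|/(1+|b_i|)$ with $b_i=1/a_i$. This proves (ii).

In (i) we have $\delta=1/8$. For $b\ge0$ and $\zeta=e^{i\theta}$, write
$$7+4\cos\theta-b=2\zeta^{-1}(\zeta-\zeta_1)(\zeta-\zeta_2),\qquad\zeta_1\zeta_2=1,\quad\zeta_1+\zeta_2=\tfrac{b-7}2.$$
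The larger root has modulus at least $\max\{1,|b-7|/4\}$. By Jensen's formula,
$$\frac1{2\pi}\int_0^{2\pi}\ln|7+4\cos\theta-b|\,d\theta\ge\ln\max\Big\{2,\frac{|b-7|}2\Big\}\ge\ln\frac{1+b}6.$$
Summing over $b=|b_i|$, we find some $\sigma\in[3,11]$ with
$$\prod_{i:\,a_i\ne0}\frac{\big|\sigma-|b_i|\big|}{1+|b_i|}\ge6^{-n'}.$$
Thus (7) holds on the circle $|w|=\sigma$, and we take $R=\sigma^{1/d}$. The last bound on $R$ follows from $d\ge L/(8n)$. $\square$

Theorem 3 covers MIMO and unstable plants, tall filters, and matrices $M$ of any inertia. By the Kalman–Yakubovich–Popov lemma [19], part (i) provides a possibly indefinite quadratic form $X$ with
$$X(Ax+Bu)\le R^2X(x)+s(x,u).$$
Part (ii) describes what a finite-horizon test can overlook. Outside the radius $3^{1/d}$, and in the variable $z^d$, all violations lie in $n$ discs whose relative size decays exponentially in $q/n$. Such violations do occur.

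**Example 4.** Let $a>1$, $G(z)=\epsilon/z$, $\Psi(z)=\operatorname{diag}(1-a/z,1)$ and $M=\operatorname{diag}(1,-1)$. Plant and filter are stable. For each $L$, the $L$-IQC holds for all sufficiently small $\epsilon>0$, because $T_L(1-a/z)$ is invertible. However, the FDI fails at $z=a$. Also, $r_2=\frac{\epsilon}{z-a}r_1$, so the IQC fails for every weight $R\le a$. In the generality of Theorem 3, the radius therefore cannot be fixed in advance, and the FDI cannot be replaced by (1).

## 4 Guarantees with a Prescribed Weight

Partition $r=(r_1,r_2)$ with $r_1\in\mathbb R^m$, and partition $\Phi$ and $M$ accordingly. We call the IQC *concave* if $\Phi_1(\infty)$ is invertible and $M_{22}\preceq0$. In this case $u\mapsto r_1$ is a causal bijection with causal inverse, and the transformed system
$$\widetilde G=\Phi_2\Phi_1^{-1}:\ r_1\mapsto r_2$$
has order at most $n$. Gain, passivity and static conic relations are concave with $\Psi=I$ and $\widetilde G=G$. The class also contains the dynamic cones of [5, Sec. 4] and the IQCs of [5, Sec. 5.1].

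Concave IQCs reduce to passivity. Write $-M_{22}=W^\top W$ and introduce an additional input $v$. Then
$$r^\top Mr+|v+Wr_2|^2=2\tilde u^\top\tilde y,\qquad\tilde u=\begin{pmatrix}r_1\\v\end{pmatrix},\quad\tilde y=\begin{pmatrix}\frac12M_{11}r_1+M_{12}r_2\\Wr_2+\frac12v\end{pmatrix}.\tag{8}$$
Since $v$ is free and does not affect the state, the IQC is equivalent, for every horizon and weight, to passivity of the system $F:\tilde u\mapsto\tilde y$. This system has a realization with the same state matrix as $\widetilde G$.

The next lemma turns the problem into one of polynomial interpolation.

**Lemma 5.** *Let $F(z)=D+C(zI-A)^{-1}B$ be passive over the horizon $q$, and let $w$ not be an eigenvalue of $A$. Suppose that a polynomial $t$ of degree at most $q-2$ satisfies*
$$t(A)=(wI-A)^{-1},\qquad1+2\operatorname{Re}\big(\lambda t(\lambda)\big)\ge0\quad\text{for }|\lambda|=1.\tag{9}$$
*Then $F(w)+F(w)^*\succeq0$.*

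**Proof.** By the Fejér–Riesz theorem, the trigonometric polynomial in (9) equals $|\sum_{j<q}p_j\lambda^j|^2$. Thus $\sum_j|p_j|^2=1$ and $\sum_jp_{j+k}\bar p_j=t_{k-1}$ for $k\ge1$. For any vector $v$, the input $u_j=\bar p_jv$ gives
$$0\le\operatorname{Re}\sum_{j<q}u_j^*y_j=\operatorname{Re}v^*\big(D+Ct(A)B\big)v=\operatorname{Re}v^*F(w)v.\qquad\square$$

**Theorem 6.** *Suppose that a concave $L$-IQC holds, and that $\widetilde G$ has order at most $n$ and all its poles in $|z|\le\rho$.*

**(i)** *If $\rho\le1$ and $L\ge n+1$, then the IQC holds with weight*
$$R=3^{1/\lfloor L/(n+1)\rfloor}.$$

**(ii)** *Let $\rho<1$, let $d\ge1$ be an integer with $\rho^d\le1/4$, and set $\Theta=3(n+2)d$. If $L\ge2\Theta$, then the IQC holds with weight*
$$R=\exp(13\Theta/L^2).$$

**Proof.** It suffices to prove $F(z)+F(z)^*\succeq0$ on a circle of radius $R_0\in(1,R]$. Indeed, $F(R_0z)$ is then stable and, by Parseval's identity and causality, passive over all horizons. The claim follows from (8) and (2).

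We lift $F$ by $d$, where $d=\lfloor L/(n+1)\rfloor$ in part (i), and apply Lemma 5. Let $A$ now denote the lifted state matrix. Let $\chi$ be its characteristic polynomial, multiplied by a power of $\lambda$ so that it has degree $n$. All roots of $\chi$ have modulus at most $\rho^d$.

**(i)** The lifted system is passive over the horizon $n+1$. For $|w|=3$, take
$$t(\lambda)=\frac{1-\chi(\lambda)/\chi(w)}{w-\lambda}.$$
This polynomial has degree $n-1$ and satisfies $t(A)=(wI-A)^{-1}$. On the unit circle we have $|\chi(\lambda)|\le2^n\le|\chi(w)|$ and $|w-\lambda|\le4$. Hence
$$1+2\operatorname{Re}\big(\lambda t(\lambda)\big)\ge\operatorname{Re}\frac{w+\lambda}{w-\lambda}-\frac2{|w-\lambda|}=\frac{8-2|w-\lambda|}{|w-\lambda|^2}\ge0.$$
This proves the claim with $R_0=3^{1/d}$.

**(ii)** Set $K=3n+6$, $\ell=\lfloor L/\Theta\rfloor\ge2$ and $q=\ell K$, so that $qd\le L$. Define $\mu\in(0,1)$ by
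$$\mu^K=\cos\frac\pi{\ell+1}.$$
We construct $t$ for $w=\mu^{-2}$. The construction uses only the moduli of the roots of $\chi$. For $w=e^{i\varphi}\mu^{-2}$, we can therefore apply it to $e^{-i\varphi}A$ and use $e^{-i\varphi}t(e^{-i\varphi}\lambda)$.

*A window with exponential autocorrelation.* Let $\beta_j$, $0\le j<\ell$, be proportional to $\sin\frac{\pi(j+1)}{\ell+1}$, with $\sum\beta_j^2=1$. These are Fejér's coefficients, and $\sum\beta_j\beta_{j+1}=\mu^K$. Define a sequence supported on $\{0,\dots,q-1\}$ by
$$p_{jK+i}=\beta_j\mu^i/\sqrt S\quad(0\le i<K),\qquad S=\sum_{i<K}\mu^{2i},$$
and let $c_k=\sum_jp_jp_{j+k}$. Then $c_k=0$ for $k\ge q$, while for $0\le k\le K$,
$$Sc_k=\sum_{i<K-k}\mu^{2i+k}+\mu^K\sum_{i=K-k}^{K-1}\mu^{2i+k-K}=S\mu^k.$$
The $c_k$ are the Fourier coefficients of an even probability density on the circle. Convolving this density with the Poisson kernel gives
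$$1+2\operatorname{Re}\sum_{k\ge1}c_k\mu^k\lambda^k\ge\frac{1-\mu}{1+\mu}\ge\frac{1-\mu}2,\qquad|\lambda|=1.\tag{10}$$
The same representation gives $|c_{k+1}-2c_k+c_{k-1}|\le2(1-c_1)=2(1-\mu)$. The sequence $\delta_k=c_k-\mu^k$ thus has second differences bounded by $3(1-\mu)$. It vanishes for $k\le K$, so
$$|\delta_{K+j}|\le\tfrac32(1-\mu)\,j(j+1),\qquad j\ge1.\tag{11}$$

*Exact correction of the tail.* Let $h_j$ be the remainder of $\lambda^j$ modulo $\chi$. The roots of $\chi$ lie in $|\zeta|\le1/4$. For $|\lambda|=1$, Cauchy's formula therefore gives
$$|h_j(\lambda)|=\left|\frac{\chi(\lambda)}{2\pi i}\oint_{|\zeta|=1/2}\frac{\zeta^j\,d\zeta}{\chi(\zeta)(\lambda-\zeta)}\right|\le5^n2^{-j}.\tag{12}$$
Define
$$t(\lambda)=\sum_{k=1}^{q-1}c_k\mu^k\lambda^{k-1}-\sum_{k>K}\delta_k\mu^kh_{k-1}(\lambda).$$
This is a polynomial of degree at most $q-2$. Since $h_j(A)=A^j$,
$$t(A)=\sum_{k\ge1}\mu^{2k}A^{k-1}=(wI-A)^{-1}.$$
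By (10)–(12) and $\sum_{j\ge1}j(j+1)2^{-j}=8$, on the unit circle
$$1+2\operatorname{Re}\big(\lambda t(\lambda)\big)\ge(1-\mu)\Big(\frac12-48\cdot5^n2^{-K}\Big)=(1-\mu)\Big(\frac12-\frac34\Big(\frac58\Big)^n\Big)>0.$$
Lemma 5 thus applies with $R_0=\mu^{-2/d}$. Finally, $-\ln(\cos x)/x^2$ increases on $(0,\pi/3]$, so
$$\ln R_0=-\frac2\Theta\ln\cos\frac\pi{\ell+1}\le\frac{18\ln2}{\Theta(\ell+1)^2}\le\frac{13\Theta}{L^2}.\qquad\square$$

Part (i) allows repeated poles on the unit circle and needs no stability margin. Neither part needs strictness of the IQC. Both therefore apply to tight descriptions such as those computed in [5].

**Remark 7.** The constant $3$ in part (i) cannot be lowered. The system $G(z)=1-2/(z-1)$ is passive over the horizon $2$, and $G(R)<0$ for $1<R<3$.

## 5 Data-Driven Inference over the Infinite Horizon

If a pole bound $\rho<1$ is known, the weight can be moved from the conclusion into the test. In this section we set
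$$\kappa=\frac{1+\rho}{1-\rho},\qquad\tau=n\kappa,\qquad d=\lceil\kappa\rceil,\qquad\Theta=3(n+2)d\le18\tau,\qquad R=e^{13\Theta/L^2}.$$
Since $\ln(1/\rho)\ge2/\kappa$, we have $\rho^d\le e^{-2}$.

Let $w=\{(u_k,y_k)\}_{k=0}^{N-1}$ be a noise-free trajectory of a minimal realization of $G$, whose order is at most $\nu$. Assume that $u$ is persistently exciting of order $L+2\nu$, i.e., $H_{L+2\nu}(u)$ has full row rank. By the fundamental lemma [20], the columns of $H_{L+\nu}(w)$ span all trajectories of length $L+\nu$.

Let the columns of $V$ span the kernel of the first $\nu$ block rows of $H_{L+\nu}(w)$, and let $Z$ consist of the last $L$ block rows of $H_{L+\nu}(w)V$. By observability, $\nu$ zero samples force the state to zero. As in [5, Sec. 3], the image of $Z$ is therefore the set of length-$L$ trajectories from rest.

**Corollary 8.** *Consider such data and a concave IQC for which $\widetilde G$ has order at most $n$ and poles in $|z|\le\rho<1$. Let $L\ge2\Theta$ and $\Lambda=\operatorname{diag}(1,R^2,\dots,R^{2(L-1)})$. If*
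$$Z^\top T_L(\Psi)^\top(\Lambda\otimes M)\,T_L(\Psi)Z\succeq0,\tag{13}$$
*then the unweighted IQC holds over the infinite horizon. Conversely, (13) holds whenever the IQC holds with weight $1/R$.*

**Proof.** Condition (13) is the $L$-IQC with weight $1/R$, which proves the converse. It is also the unweighted $L$-IQC for $\Phi(z/R)$. The corresponding transformed system has its poles in $|z|\le R\rho$, and $L\ge2\Theta$ gives
$$(R\rho)^d\le e^{13/36-2}<1/4.$$
By Theorem 6(ii), $\Phi(z/R)$ satisfies the IQC with weight $R$. This is the unweighted IQC for $\Phi$. $\square$

Condition (13) is the test of [5] with the identity replaced by $\Lambda$. The entries of $\Lambda$ lie between $1$ and $e^{26\Theta/L}$, so the modification vanishes as $L/\tau\to\infty$.

The gain can also be bounded without changing the test.

**Corollary 9.** *Let $G$ have any numbers of inputs and outputs, order at most $n$, and poles in $|z|\le\rho<1$. For $L\ge2\Theta$,*
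$$\gamma_L(G)\le\gamma_\infty(G)\le e^{13\Theta\tau/L^2}\gamma_L(G)\le e^{234\tau^2/L^2}\gamma_L(G).\tag{14}$$

**Proof.** Only the middle inequality needs proof. By Theorem 6(ii), $\|G(z)\|\le\gamma_L(G)$ on $|z|=R$. Let $\lambda_i$ be the eigenvalues of the state matrix of a minimal realization. The function
$$G(z)\prod_i\frac{R(z-\lambda_i)}{R^2-\bar\lambda_iz}$$
is analytic in $|z|\le R$ and has the same norm as $G$ on $|z|=R$. By the maximum principle, its norm is at most $\gamma_L(G)$ on $|z|=1$. There, with $\vartheta=\ln R$,
$$\frac{|R^2-\bar\lambda_iz|}{R|z-\lambda_i|}\le\frac{R^2-\rho}{R(1-\rho)}=\cosh\vartheta+\kappa\sinh\vartheta\le R^\kappa.$$
Hence $\gamma_\infty(G)\le R^\tau\gamma_L(G)$. $\square$

This answers the question on the MIMO convergence rate in [5, Sec. 5.2]. For one fixed system, the order $1/L^2$ also follows from [6] by restricting to singular vectors at a peak frequency. What (14) adds is a constant that depends only on $n$ and $\rho$.

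This uniformity carries over to optimal IQCs. Consider any family of dynamic cones whose transformed systems share the bounds $n$ and $\rho$. Applying (14) to $\widetilde G$ shows that a minimizer of the finite-horizon radius also minimizes the infinite-horizon radius, up to the factor $e^{13\Theta\tau/L^2}$.

**Remark 10.** Our results do not depend on how the finite-horizon inequality was obtained. For example, if noisy data provide $\widehat T$ with $\|T_L(G)-\widehat T\|\le\eta$, then under the assumptions of Corollary 9,
$$\gamma_\infty(G)\le e^{13\Theta\tau/L^2}\big(\|\widehat T\|+\eta\big).$$
No prior bound on the size of the impulse response tail is needed. We do not construct such error bounds $\eta$ here.

## 6 Optimality of the Weights

Two SISO families show that the orders $n/L$ and $\tau/L^2$ cannot be improved, even for the gain.

**Theorem 11.** **(i)** *Let $L>n$ and $0\le\rho\le1$. There is a system of order $n$, with all poles at $\rho$, such that $\gamma_L(G)\le1$ and*
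$$G(R)>1\qquad\text{for }\ \rho<R<\rho+\frac n{eL}.$$

**(ii)** *Let $0\le\rho<1$ and $L\ge\tau=n(1+\rho)/(1-\rho)$. There is a system of order $n$, with all poles at $\rho$, such that $\gamma_\infty(G)=1$, $\gamma_L(G)\le1-\tau^2/(36L^2)$ and*
$$G(R)>\gamma_L(G)\qquad\text{for }\ 1\le R<1+\frac\tau{18L^2}.$$

**Proof.** **(i)** Take $G(z)=\big(\delta/(z-\rho)\big)^n$ with $\delta=n/(eL)$. The claim on $G(R)$ is immediate. Summing the impulse response gives
$$\gamma_L(G)\le\delta^n\sum_{k=n}^{L-1}\binom{k-1}{n-1}=\delta^n\binom{L-1}n\le1.$$

**(ii)** Take
$$b(z)=\frac{1-\rho z}{z-\rho},\qquad G=\frac1{n+1}\sum_{j=0}^nb^j.$$
Since $b$ is all-pass and $b(1)=1$, we have $\gamma_\infty(G)=1$. At $z=e^{i\theta}$, put $x=\arctan\big(\kappa\tan(|\theta|/2)\big)\in[0,\pi/2]$. Then
$$|G|=\frac{|\sin((n+1)x)|}{(n+1)\sin x}.$$
For $x\le\frac\pi{2(n+1)}$, Euler's product for the sine gives $|G|\le\exp\big(-((n+1)^2-1)x^2/6\big)$. For larger $x$, the denominator is at least $\sqrt2$. In both cases,
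$$|G|^2\le\max\{e^{-n^2x^2/3},1/2\}.$$
If $|\theta|\ge\pi/(2L)$, then $x\ge\arctan\frac{\pi\kappa}{4L}\ge\frac{\pi^2\kappa}{16L}$. With $y=\tau^2/L^2\le1$, this gives
$$|G|^2\le e^{-y/8}\le1-y/9.$$
An input of length $L$ satisfies $|\hat u(e^{i\theta})|^2\le L\|u\|^2$, so at least half of its energy lies in $|\theta|\ge\pi/(2L)$. Hence $\gamma_L(G)^2\le1-y/18$, and $\gamma_L(G)\le1-y/36$.

In the stated range of $R$, we have $0\le1-b(R)\le\kappa(R-1)<1$. Bernoulli's inequality yields
$$G(R)\ge1-\tau(R-1)/2>1-y/36.\qquad\square$$

With $\rho=1$, part (i) shows that Theorems 3(i) and 6(i) are optimal up to the constant in $\ln R$. With $\rho<1$, the same system has
$$\frac{\gamma_\infty(G)}{\gamma_L(G)}\ge\Big(\frac n{eL(1-\rho)}\Big)^n.$$
So horizons proportional to the product of the order and the time constant $1/(1-\rho)$ are necessary in Corollary 9. Part (ii) matches Theorem 6(ii) and (14). In particular, for $L\ge36\tau$, the worst-case relative gap between $\gamma_L$ and $\gamma_\infty$ is of exact order $\tau^2/L^2$.

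## 7 Switched and Parameter-Varying Systems

An exact implication also holds where no frequency response is available. Consider
$$x_{k+1}=A_{\sigma_k}x_k+B_{\sigma_k}u_k,\qquad y_k=C_{\sigma_k}x_k+D_{\sigma_k}u_k,\qquad x_k\in\mathbb R^n,\tag{15}$$
where $\sigma_k$ varies arbitrarily in a set $\Sigma$. For a word $\omega=(\sigma_1,\dots,\sigma_j)$ of length $|\omega|=j\ge0$, write $A_\omega=A_{\sigma_j}\cdots A_{\sigma_1}$. The joint spectral radius is $\lim_{j\to\infty}\sup_{|\omega|=j}\|A_\omega\|^{1/j}$. We take $r=(u,y)$ and require (1) for all switching sequences.

**Theorem 12.** *Let $\{A_\sigma\}$ be bounded with joint spectral radius at most one, and let $M_{22}\preceq0$. If (15) satisfies the $L$-IQC with $L\ge n+1$, then it satisfies the IQC with weight*
$$R=\big(5n^{5/2}\big)^{1/d},\qquad d=\lfloor L/(n+1)\rfloor.$$

**Proof.** Identity (8) holds at each time step, so we may assume that the supply is $2u^\top y$. It then suffices to prove (1) with $h=\infty$ for finitely supported inputs.

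First let $d=1$, and put $|u|_\sigma^2=2u^\top D_\sigma u\ge0$. Inputs that are nonzero at only two times give
$$|v^\top C_{\sigma'}A_\omega B_\sigma u|\le|v|_{\sigma'}|u|_\sigma\qquad\text{for }|\omega|\le n-1.$$
By Lemma 13 in the Appendix, this holds for every word if the right-hand side is multiplied by $t^{|\omega|}$, where $t=3n^{5/2}$. Set $\xi_k=R^{-k}|u_k|_{\sigma_k}$. Since $R\ge t+2$,
$$\sum_k2R^{-2k}u_k^\top y_k\ge\sum_k\xi_k^2-2\sum_{j<k}\frac{t^{k-j-1}}{R^{k-j}}\xi_j\xi_k\ge\Big(1-\frac2{R-t}\Big)\sum_k\xi_k^2\ge0.$$

For general $d$, apply this argument to the lifted system, whose joint spectral radius is again at most one. After delaying the input and the switching sequence by $i\in\{0,\dots,d-1\}$ steps, we obtain
$$\sum_kR^{-2d\lfloor(k+i)/d\rfloor}u_k^\top y_k\ge0.$$
Multiply by $R^{2i}$ and sum over $i$. The claim follows from
$$\sum_{i<d}R^{2i-2d\lfloor(k+i)/d\rfloor}=R^{-2k}\sum_{j<d}R^{2j}.\qquad\square$$

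## 8 Conclusion and Outlook

For LTI systems, every IQC over a horizon $L\ge4n$ implies an exact frequency-domain inequality on a circle of radius at most $e^{20n/L}$. For concave IQCs with a pole bound, the weight is explicit. With a known stability margin and a sufficiently long horizon, a diagonal reweighting turns the one-trajectory test into an infinite-horizon certificate.

The LTI weights have optimal order in the worst case, but the constants are not optimized and can be conservative for a particular plant. It remains open how the optimal weight passes from order $n/L$ to order $\tau/L^2$ when $L$ is comparable to $\tau$, and whether the additional logarithm of $n$ in Theorem 12 is necessary.

## References

[1] B. Wahlberg, M. B. Syberg, H. Hjalmarsson. Non-parametric methods for $\mathcal L_2$-gain estimation using iterative experiments. *Automatica* 46, 2010.

[2] A. Koch, J. M. Montenbruck, F. Allgöwer. Sampling strategies for data-driven inference of input-output system properties. arXiv:1910.08919.

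[3] T. M. Maupong, J. C. Mayo-Maldonado, P. Rapisarda. On Lyapunov functions and data-driven dissipativity. *IFAC-PapersOnLine* 50, 2017.

[4] A. Romer, J. Berberich, J. Köhler, F. Allgöwer. One-shot verification of dissipativity properties from input-output data. *IEEE Control Systems Letters* 3, 2019.

[5] A. Koch, J. Berberich, J. Köhler, F. Allgöwer. Determining optimal input-output properties: A data-driven approach. arXiv:2002.03882.

[6] A. Böttcher, S. M. Grudsky. *Toeplitz Matrices, Asymptotic Linear Algebra, and Functional Analysis.* Birkhäuser, 2000.

[7] S. Tu, R. Boczar, B. Recht. On the approximation of Toeplitz operators for nonparametric $\mathcal H_\infty$-norm estimation. arXiv:1709.10203.

[8] A. Rogozhin. The singular value behavior of the finite sections of block Toeplitz operators. *SIAM J. Matrix Anal. Appl.* 27, 2005.

[9] A. Koch, J. Berberich, F. Allgöwer. Provably robust verification of dissipativity properties from data. arXiv:2006.05974.

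[10] H. J. van Waarde, M. K. Camlibel, P. Rapisarda, H. L. Trentelman. Data-driven dissipativity analysis: application of the matrix S-lemma. arXiv:2109.02090.

[11] H. J. van Waarde, J. Coulson, A. Padoan. From time series to dissipativity of linear systems with dynamic supply rates. arXiv:2602.13654.

[12] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26, 2016.

[13] B. Hu, P. Seiler. Exponential decay rate conditions for uncertain linear systems using integral quadratic constraints. *IEEE Trans. Automat. Control* 61, 2016.

[14] P. P. Khargonekar, K. Poolla, A. Tannenbaum. Robust control of linear time-invariant plants using periodic compensation. *IEEE Trans. Automat. Control* 30, 1985.

[15] J. C. Willems. Dissipative dynamical systems, Parts I and II. *Arch. Rational Mech. Anal.* 45, 1972.

[16] L. Fejér. Über trigonometrische Polynome. *J. Reine Angew. Math.* 146, 1916.

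[17] H. Bohr. A theorem concerning power series. *Proc. London Math. Soc.* 13, 1914.

[18] J. Bochi. Inequalities for numerical invariants of sets of matrices. *Linear Algebra Appl.* 368, 2003.

[19] A. Rantzer. On the Kalman–Yakubovich–Popov lemma. *Systems & Control Letters* 28, 1996.

[20] J. C. Willems, P. Rapisarda, I. Markovsky, B. De Moor. A note on persistency of excitation. *Systems & Control Letters* 54, 2005.

[21] E. Breuillard. On the joint spectral radius. arXiv:2103.09089.

## A Appendix

The following lemma replaces the Cayley–Hamilton theorem in Sec. 7. Its proof adapts the comparison of two norms behind [18, Thm. A], and uses two standard facts, both reviewed in [21]. By the Rota–Strang theorem, a bounded set of matrices with joint spectral radius less than $2$ has operator norms at most $2$ in some norm. By John's theorem, every norm on a space of dimension at most $n$ lies between a Euclidean norm and $\sqrt n$ times that norm.

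**Lemma 13.** *Let $\{A_\sigma\}\subset\mathbb R^{n\times n}$ be bounded with joint spectral radius at most one, and let $t=3n^{5/2}$. For all $b,c\in\mathbb R^n$,*
$$\sup_\omega t^{-|\omega|}|c^\top A_\omega b|\le\sup_{|\omega|<n}|c^\top A_\omega b|.$$

**Proof.** We may assume $b\ne0$. Restrict all matrices to the invariant subspace spanned by the vectors $A_\omega b$. On this subspace, let $\|\cdot\|$ be the norm whose unit ball is the closed convex hull of the bounded set $\{\pm t^{-|\omega|}A_\omega b\}$. Then $\|A_\sigma\|\le t$. The left-hand side of the claim, which we call $S$, is the dual norm of $c$.

By the two facts above, there are Euclidean norms $|\cdot|_1$ and $|\cdot|_2$ with
$$|x|_1\le\|x\|\le\sqrt n\,|x|_1,\qquad|A_\sigma x|_2\le2\sqrt n\,|x|_2.$$
Choose a basis $e_i$ that is orthonormal for the first and orthogonal for the second, ordered so that $|e_i|_2$ is nonincreasing. Applying the second inequality to $e_j$ gives, in this basis,
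$$\sum_{i\le j}(A_\sigma)_{ij}^2\le4n.$$
The upper triangular part $U_\sigma$ of $A_\sigma$, including the diagonal, thus has Frobenius norm at most $2n$. Hence $\|U_\sigma\|\le2n^{3/2}=2t/(3n)$.

Any product of $n$ of the strictly lower triangular matrices $A_\sigma-U_\sigma$ vanishes. Expanding such a product gives, for $|\omega|=n$,
$$\|A_\omega\|\le\Big(t+\frac{2t}{3n}\Big)^n-t^n\le(e^{2/3}-1)\,t^n.$$
Every word of length at least $n$ therefore contributes at most $(e^{2/3}-1)S$ to the supremum $S$. Since $e^{2/3}-1<1$ and $S$ is finite, $S$ equals the supremum over the words of length less than $n$. As $t\ge1$, the claim follows. $\square$
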